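\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\title{Data Reconstruction from Noisy and Pruned Gradients:\\ Sharp Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A defense against data reconstruction should be judged by the error of the best possible attack. For a batch of $B$ points in $\R^d$, a random two-layer network of width $m$ and gradient noise of level $\sigma$, Liu, Wang, Chen and Lei give an upper bound $\tilde O((B+\sigma)\sqrt{d/m})$ and a Cram\'er--Rao lower bound $\tilde\Omega(\sigma\sqrt{d/m})$. They leave the upper bound open for gradient pruning, the defense they rank first. We determine the minimax error up to logarithmic factors, for ReLU networks of width $\tilde\Omega((1+\sigma^2B)Bd)$ and well-conditioned batches of any size $B\le d$. Without pruning it is $\sigma\sqrt{d/m}$. If the gradient is first pruned at a threshold $\gamma$ in the bulk of its output-layer entries, it is
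\[
\min\Big\{\sigma\sqrt{d/m},\ (1+\sigma^2/\gamma^2)\,Bd/m\Big\}.
\]
Pruning can therefore make reconstruction polynomially \emph{more} accurate, and the lower bound previously stated for it is false. At polynomial width, a polynomial-time attack attains the first rate, and attains the second whenever the noise is a logarithmic factor below the threshold.
\end{abstract}

\section{Introduction}

In federated learning \cite{mcmahan}, clients share gradients instead of data. Since a gradient can often be inverted \cite{zhu,geiping}, clients perturb it, for example by adding noise, clipping it, or pruning its small entries. An experiment can show that such a defense fails. To show that it works, one needs a bound that covers every attack.

Liu, Wang, Chen and Lei \cite{liu} proposed to compare defenses by their minimax reconstruction error, and bounded this error for random two-layer networks. Their bounds agree in the input dimension and the width, but three gaps remain. First, the upper bound grows with the batch size and does not vanish with the noise, unlike the lower bound. It also requires $B\le\tilde O(d^{1/4})$. Second, the lower bound comes from the Cram\'er--Rao inequality, which concerns unbiased estimators in smooth models. Third, there is no upper bound for gradient pruning, and its absence is taken as evidence that pruning is strong.

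We close these gaps for ReLU networks and well-conditioned batches. Our main result is the rate under pruning, which reverses the earlier conclusion. Magnitude pruning is discontinuous, and the set of surviving coordinates depends on the data. Moving each input by $\varepsilon$ changes the gradient by about $mB\varepsilon^2$ in squared norm. It also moves about $m\varepsilon$ coordinates across the threshold, and each of them jumps by $\gamma$. For small $\varepsilon$ the jumps dominate, so the error decays like $1/m$ instead of $1/\sqrt m$. The main technical step is to show that \emph{every} small perturbation of the batch causes this many crossings, with no polynomial loss in $B$.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:theory} states short versions of the results and discusses each defense. Full statements and proofs are in the appendices.

\subsection{Related Work}

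Gradient matching attacks were introduced in \cite{zhu} and refined in \cite{geiping}, and defenses against them are compared empirically in \cite{huang}. Wang, Lee and Lei \cite{wang} observed that the output-layer gradient is itself a two-layer network evaluated at the random weights, and inverted it by tensor methods \cite{zhong}. The upper bounds of \cite{liu} rest on this observation, and so do ours. SPEAR \cite{spear} recovers batches exactly from the low-rank structure of the first-layer gradient, which the pruning studied here erases. Reconstruction from trained random-feature models is analyzed in \cite{iurada,tansley}, without pruning.

On the side of defenses, Chen, G\"ursoy and Lei \cite{chen} use the Bayesian Cram\'er--Rao bound, which covers biased estimators under smoothness conditions. Their bound for pruning treats the pruned set as fixed, or as drawn independently of the batch, so it does not account for the information in the mask. We know of no earlier matching bounds for magnitude pruning.

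It is classical that discontinuities can produce rates of order $1/m$; see \cite{ibragimov}, and \cite{long,mukherjee} for halfspaces and change-plane models. Here the discontinuity lies on a level set of a network with $B$ units, and we need the dependence on $B$ and $d$. Our proofs use the small-ball method \cite{mendelson}. The efficient attack borrows the ideas of reweighting a Gaussian sample \cite{dks}, finding a subspace from low-degree moments \cite{dkktz}, and alternating between activation patterns and linear regression \cite{ghosh}.

\section{Preliminary}\label{sec:prelim}

We use the model of \cite{liu} with activation $t_+=\max\{t,0\}$. The network is $f(x)=\sum_{j=1}^m a_j(w_j^\top x)_+$, with independent weights $a_j\sim N(0,m^{-2})$ and $w_j\sim N(0,I_d)$. The batch is $X=[x_1,\dots,x_B]$, with labels $y_i\in\{\pm1\}$. Put $r_i=2(f(x_i)-y_i)$. The gradient $G$ of $\sum_i(f(x_i)-y_i)^2$ has entries
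\begin{equation}\label{eq:grad}
G_{a_j}=\sum_i r_i(w_j^\top x_i)_+,\qquad
G_{w_j}=a_j\sum_i r_i\one\{w_j^\top x_i>0\}\,x_i .
\end{equation}
Pruning applies $P_\gamma(t)=t\one\{|t|\ge\gamma\}$ to each entry. As in \cite{liu}, the attacker knows the weights and labels and observes
\[
O=P_\gamma(G)+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I).
\]
The case $\gamma=0$ is gradient noise alone.

\begin{assumption}\label{as}
We have $d\ge2$ and $1\le B\le d$. The batch belongs to the set $\cS$ of $d\times B$ matrices with unit columns and singular values in $[1/\kappa,\kappa]$, for a constant $\kappa\ge3$. For a large enough constant $C_0$,
\begin{equation}\label{eq:width}
m\ge C_0(1+\sigma^2B)\,Bd\log m .
\end{equation}
\end{assumption}

For $\sigma=O(1)$, condition \eqref{eq:width} asks for at most $\tilde O(B^2d)$ neurons, which is where the upper bound of \cite{liu} becomes nontrivial. Given the weights, the minimax risk is
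\[
R_L=\inf_{\hat X}\sup_{X\in\cS}\big(\E_\epsilon\err(X,\hat X(O))^2\big)^{1/2},\qquad
\err(X,\hat X)^2=\min_\pi\frac1B\sum_i\|x_i-\hat x_{\pi(i)}\|^2 .
\]
Since a batch is unordered, we take the minimum over permutations inside the expectation; \cite{liu} writes it outside.

The entries $G_{w_j}$ are of size $\tilde O(\sqrt B/m)$, while $|G_{a_j}|$ is typically $\mu+O(\sqrt B)$, where $\mu=\sqrt{2/\pi}\,|\sum_iy_i|$. Fix any constant $K\ge1$. We call a threshold
\begin{itemize}
\item \emph{admissible} if $0\le\gamma\le\mu+K\sqrt B$;
\item \emph{aggressive} if it is admissible and $\gamma\ge\max\{1/K,\ \mu-K\sqrt B\}$.
\end{itemize}
An aggressive threshold erases the whole first layer, which is a fraction $d/(d+1)$ of the coordinates, and cuts through the output layer. Throughout, $c,C>0$ denote constants that depend only on $\kappa$ and $K$, and tildes hide powers of $\log m$.

\section{Theoretical Analysis}\label{sec:theory}

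Define $\rho_0=\sigma\sqrt{d/m}$ and, for $\gamma>0$,
\[
\rho_\gamma=\min\Big\{\sigma\sqrt{\frac dm},\ \Big(1+\frac{\sigma^2}{\gamma^2}\Big)\frac{Bd}m\Big\}.
\]

\begin{theorem}[Short version of Theorems \ref{thm:upper} and \ref{thm:lower}]\label{thm:main}
Under Assumption~\ref{as}, let $\gamma$ be zero or aggressive. With probability $1-o(1)$ over the weights,
\[
c\,\rho_\gamma/\log^2m\ \le\ R_L\ \le\ C\rho_\gamma\log^2m .
\]
Moreover, $R_L\le C\sigma\sqrt{d\log m/m}$ for every admissible $\gamma$.
\end{theorem}

The upper bound is attained by global least squares, which we do not know how to compute efficiently. At a larger width there is an efficient substitute.

\begin{theorem}[Short version of Theorem \ref{thm:alg}]\label{thm:algshort}
Let $\gamma$ be zero or aggressive, and let $m\ge(1+\sigma^2)d^C\log^4m$. For each $X\in\cS$, with probability at least $0.9$, a polynomial-time attack has error $\tilde O(\sigma\sqrt{d/m})$. If $\sigma\le c\gamma/\sqrt{\log m}$, its error is $\tilde O(\rho_\gamma)$.
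\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
&Gradient noise&DP-SGD&Gradient pruning\\
\midrule
Upper bound in \cite{liu}&$(B+\sigma)\sqrt{d/m}$&$(B+\bar\sigma)\sqrt{d/m}$&unknown\\
Lower bound stated in \cite{liu}&$\sigma\sqrt{d/m}$&$\bar\sigma\sqrt{d/m}$&$\sigma\sqrt{d/((1-\hat p)m)}$\\
Minimax risk (this paper)&$\sigma\sqrt{d/m}$&$\bar\sigma\sqrt{d/m}$&$\rho_\gamma$\\
\bottomrule
\end{tabular}
\caption{Reconstruction error up to logarithmic factors. The last row is under Assumption~\ref{as}, with an aggressive threshold in the last column. The number $\hat p\in[0,1]$ is defined in \cite{liu}, and $\bar\sigma$ in Section~\ref{sec:dp}.}
\end{table}

\subsection{Gradient noise and DP-SGD}\label{sec:dp}

At $\gamma=0$, Theorem~\ref{thm:main} shows that the term $B\sqrt{d/m}$ comes from the tensor attack and not from the problem. The same holds with clipping. In the form studied in \cite{liu}, DP-SGD releases $G/\max\{1,\|G\|/C_{\rm clip}\}+\epsilon$. We will see that $\|G\|\asymp\sqrt m(\mu+\sqrt B)$ on $\cS$, so we put $\bar\sigma=\sigma\max\{1,\sqrt m(\mu+\sqrt B)/C_{\rm clip}\}$.

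\begin{proposition}\label{prop:dp}
If Assumption~\ref{as} holds with $\bar\sigma$ in place of $\sigma$, then with probability $1-o(1)$ the minimax risk under DP-SGD is $\tilde\Theta(\bar\sigma\sqrt{d/m})$.
\end{proposition}

\subsection{Gradient pruning}

Take roughly balanced labels and $\gamma\asymp\sqrt B$. As the noise grows within \eqref{eq:width}, the risk passes through three regimes, up to logarithms:
\[
R_L\approx\begin{cases}
\sigma\sqrt{d/m},&\sigma\le B\sqrt{d/m},\\
Bd/m,&B\sqrt{d/m}\le\sigma\le\sqrt B,\\
\sigma^2d/m,&\sigma\ge\sqrt B.
\end{cases}
\]
In the first regime, pruning does not change the rate. In the other two it helps the attacker, and in the second the amount of noise is irrelevant. The upper bound also holds if one fixes the pruning ratio instead of the threshold.

\begin{proposition}\label{prop:topk}
Let Assumption~\ref{as} hold and let $\alpha m\le k\le m/3$ for a constant $\alpha>0$. Suppose the threshold is the $k$-th largest magnitude among the $m(d+1)$ entries of $G$. With probability $1-C/m$,
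\[
R_L\le\tilde O\big(\min\{\sigma\sqrt{d/m},\ (B+\sigma^2)d/m\}\big).
\]
Here the constants may also depend on $\alpha$.
\end{proposition}

\begin{remark}[The earlier lower bound]
Proposition 3.4 of \cite{liu} implies $R_L\ge\tilde\Omega(\sigma\sqrt{d/m})$ under pruning. For $B=1$, our class $\cS$ is the whole sphere and the two definitions of $R_L$ coincide. With $\sigma=\gamma=1$, Theorem~\ref{thm:main} gives $R_L=\tilde\Theta(d/m)$, so that proposition is false. Its proof discards the discontinuities of $P_\gamma$ because they have measure zero.

The kink of the ReLU is not the cause. Take a smooth, monotone, $1$-Lipschitz activation that equals $t_+$ outside $[-0.1,0.1]$. Its pruned output entries are still $P_1(r_1(w_j^\top x_1)_+)$ with $1\le|r_1|\le3$, and the proof of Theorem~\ref{thm:upper} uses nothing else.
\end{remark}

\begin{remark}[Order of the defenses]
The release $P_\gamma(G+\epsilon)$ is a function of $G+\epsilon$, so it inherits the lower bound $\tilde\Omega(\sigma\sqrt{d/m})$. A client who combines the two defenses should add the noise first.
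\end{remark}

\section{Conclusion}

We determined the minimax reconstruction error under gradient noise, DP-SGD and magnitude pruning, including its dependence on the batch size and the noise level. Applied before the noise, pruning gives at most logarithmic protection and can cause a polynomial loss of protection.

The results have limits. They concern ReLU networks and batches of bounded condition number, whereas the bounds of \cite{liu} allow more general activations and batches. We do not treat noise larger than \eqref{eq:width} allows, or thresholds that keep only $o(m)$ entries. The efficient attack needs a polynomial width whose exponent we have not optimized, and we do not show that it attains $\rho_\gamma$ when $\sigma$ exceeds $c\gamma/\sqrt{\log m}$.

\appendix

\section{Analysis of the Gradient Distribution}

\subsection{Notation and Standard Facts}

Put $D=Bd$, and let $W$ have rows $w_j^\top$. Probabilities and norms $\|\cdot\|_p$ of functions refer to $w\sim N(0,I_d)$. A pair $\theta=(X,r)$ is \emph{regular} if $X\in\cS$ and all $|r_i|\in[1/\kappa,\kappa]$. We write
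\[
z_i=w^\top x_i,\qquad g(w)=g_\theta(w)=\sum_ir_i(z_i)_+ .
\]
The function $g$ is $\kappa^2\sqrt B$-Lipschitz. The lemmas hold for all $\kappa,K$, and we sometimes apply them with larger constants.

Let $A=A(w)=\{i:z_i>0\}$. The sets on which $A$ is constant are convex, and we call them \emph{cells}. Let $\tilde x_i$ be the columns of $\tilde X=X(X^\top X)^{-1}$. Let $\bar X$ be the $d\times d$ matrix obtained by appending to $X$ an orthonormal basis of $\spn(X)^\perp$. Both matrices have singular values in $[1/\kappa,\kappa]$. We can therefore write
\begin{equation}\label{eq:split}
w=w^0+\kappa^{-1}\tilde X\xi,\qquad z_i=\zeta_i+\xi_i/\kappa,\qquad \zeta=X^\top w^0,
\end{equation}
with independent $\xi\sim N(0,I_B)$ and $w^0\sim N(0,I-\kappa^{-2}\tilde X\tilde X^\top)$. Given $w^0$, the $z_i$ are independent.

We use Gaussian concentration, the Gaussian Poincar\'e inequality $\|F-\E F\|_p\le C\|\,\|\nabla F\|\,\|_p$ for $p=2,4$, and the following facts.
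\begin{itemize}
\item Marginals of log-concave functions are log-concave, and a log-concave density on $\R$ with variance $v$ is at most $v^{-1/2}$ \cite{lv}.
\item A standard Gaussian conditioned on a convex set has covariance at most $I$ (Brascamp--Lieb).
\item A planar convex body of minimal width $b$ contains a disc of radius $b/3$ (Blaschke).
\end{itemize}

\subsection{Random Weights}

\begin{lemma}\label{lem:weights}
Suppose $m\ge C_0D\log m$.
\begin{enumerate}
\item[(a)] With probability $1-C/m$ the following hold. We have $\|a\|\le2/\sqrt m$, $\|W\|\le C\sqrt m$, and $m|a_j|,|W_{jl}|\le C\sqrt{\log m}$ for all $j,l$. The function $f$ is $C$-Lipschitz. For every $X\in\cS$, the pair $(X,r)$ in \eqref{eq:grad} is regular, $\big||\E g|-\mu\big|\le\sqrt B$, and $\|G_{w_j}\|\le C\sqrt B|a_j|<m^{-1/2}$.
\item[(b)] For fixed $X\in\cS$, the law of $(W,r)$ is within total variation $CB/\sqrt m$ of a law under which $W$ is standard Gaussian and independent of $r$.
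\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bounds on $a,W$ are standard, and $f$ is $\|a\|\|W\|$-Lipschitz. Given $W$, $f$ is a centered Gaussian process whose increments have standard deviation at most $C\|x-x'\|/\sqrt m$. The Sudakov--Fernique inequality and concentration give
\[
\sup_{\|x\|=1}|f(x)|\le C\sqrt{(d+\log m)/m}\le 1/(2\sqrt B).
\]
So $|r_i+2y_i|\le1/\sqrt B$, and the remaining claims follow.

(b) Given $W$, the vector $(f(x_i))_i$ is $N(0,\hat\Sigma/m)$, where $\hat\Sigma$ is the empirical version of $\Sigma=\E z_+z_+^\top$. Projecting onto linear functions gives $\Sigma\succeq X^\top X/4$. Also $\E\|\hat\Sigma-\Sigma\|_F^2\le3B^2/m$. By \cite{dmr}, the total variation between $N(0,\hat\Sigma/m)$ and $N(0,\Sigma/m)$ is at most $\frac32\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F$. Average over $W$.
\end{proof}

\begin{lemma}\label{lem:vc}
Let $\hat\PP$ be the empirical law of $w_1,\dots,w_m$, where $m\ge D$. With probability $1-1/m$,
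\[
|\hat\PP(E)-\PP(E)|\le C\sqrt{D\log m/m},\qquad \hat\PP(E)\ge\tfrac12\PP(E)-CD\log m/m
\]
for all Boolean combinations $E$ of at most $20$ sets of the form $\{\sum_{i\le2B}\pm(w^\top v_i)_+\ge b\}$ or $\{\min_{i\le B}|w^\top v_i|>b\}$.
\end{lemma}

\begin{proof}
Fix $2m$ points and the signs $\pm$. Counting faces of a hyperplane arrangement in the parameters $(v_i,b)$ shows that there are $m^{O(D)}$ activation patterns. For each pattern, membership of the points is decided by $O(mB)$ further linear inequalities in the parameters. So the growth function is $m^{O(D)}$. The relative VC inequality \cite[Theorem 5.1]{bbl} gives $|\hat\PP(E)-\PP(E)|\le C(\max\{\hat\PP(E),\PP(E)\}D\log m/m)^{1/2}$, which implies both bounds.
\end{proof}

\subsection{The Law of an Output Entry}

\begin{lemma}\label{lem:density}
Let $\theta$ be regular.
\begin{enumerate}
\item[(a)] $\PP(g=0)\le\min\{1/2,e^{-cB}\}$, and $\PP(g\in I\setminus\{0\})\le C|I|/\sqrt B$ for every interval $I$.
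\item[(b)] On every cell, $\Cov(w\mid A)\succeq c\,(1+\E[\|\zeta\|_\infty^2\mid A])^{-1}I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $(w^0,A)$, the $z_i$ are independent Gaussians truncated to half-lines. Their densities are at most $C(1+|\zeta_i|)$, so their variances are at least $c/(1+\zeta_i^2)$. The law of total covariance and Jensen's inequality give (b) for $z$ in place of $w$. Part (b) follows because $w$ is $\tilde Xz$ plus an independent standard Gaussian in $\spn(X)^\perp$.

Given $(w^0,A)$ with $A\ne\emptyset$, the variable $g$ is log-concave, with variance at least
\[
c\sum_{i\in A}(1+\zeta_i^2)^{-1}\ge c|A|^2/(B+\|\zeta\|^2).
\]
Its density is thus at most $C(B+\|\zeta\|^2)^{1/2}/|A|$. The function $\sum_i\min\{1,(z_i)_+\}$ is at most $|A|$, is $\kappa\sqrt B$-Lipschitz, and has mean at least $cB$. Hence $\PP(|A|\le c'B)\le e^{-c'B}$, and $\E[|A|^{-2};A\ne\emptyset]\le C/B^2$. Cauchy--Schwarz gives the density bound. Finally, $\PP(g=0)=\PP(A=\emptyset)\le1/2$.
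\end{proof}

We will repeatedly change measure by a linear map.

\begin{lemma}\label{lem:change}
Suppose $\|M-I\|_F\le L$ and $\|M^{-1}\|\le2$. For each $\eta>0$, the density of $Mw$ relative to that of $w$ is at most $C(L,\eta)$ on a set containing $Mw$ with probability $1-\eta$. Consequently, $\PP(Mw\in E)\ge p$ implies $\PP(w\in E)\ge c(L,p)$.
\end{lemma}

\begin{proof}
The relative entropy is $\frac12\sum_k(s_k^2-1-2\log s_k)\le CL^2$, where $s_k\ge1/2$ are the singular values of $M$. So the positive part of the log density ratio has mean at most $CL^2+1$ under $Mw$. Apply Markov's inequality, and take $\eta=p/2$ for the last claim.
\end{proof}

The next lemma moves $g$ past the threshold without changing its cells.

\begin{lemma}[Stretching]\label{lem:stretch}
Fix $\eta>0$, and let constants also depend on $\eta$. There is a constant $B_0$ such that the following hold if $B\ge B_0$, $\theta$ is regular and $|u-\E g|\le K\sqrt B$.
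\begin{enumerate}
\item[(a)] There are matrices $M_\pm$ that map each cell onto itself, with $\|M_\pm-I\|\le1/2$ and $\|M_\pm-I\|_F\le C$, such that $\PP(g(M_+w)\ge u)\ge1-\eta/8$ and $\PP(g(M_-w)<u)\ge1-\eta/8$.
\item[(b)] On cells of total probability at least $1-\eta$, both $\PP(g\ge u\mid A)\ge c$ and $\PP(g<u\mid A)\ge c$.
\item[(c)] The density of $g$ at $u$ is at least $c/\sqrt B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $M_\pm=I\pm tB^{-1/2}\sum_i\sgn(r_i)\tilde x_ix_i^\top$. This multiplies $z_i$ by $1\pm t\sgn(r_i)/\sqrt B$. We have $\|M_\pm-I\|\le\kappa^2t/\sqrt B$ and $\|M_\pm-I\|_F\le\kappa^2t$. For $B\ge4\kappa^4t^2$,
\[
g(M_\pm w)=g(w)\pm\frac t{\sqrt B}\sum_i|r_i|(z_i)_+ .
\]
The mean moves by at least $t\sqrt B/(\kappa\sqrt{2\pi})$, and the standard deviation is at most $2\kappa^2\sqrt B$. Chebyshev's inequality gives (a) for a large constant $t$.

By Lemma~\ref{lem:change}, there is $E\subset\{g\ge u\}$ with $\PP(M_+w\in E)\ge1-\eta/4$ on which the density ratio is at most $C$. Each cell has the same probability under $w$ and $M_+w$. On cells of total probability $1-\eta/2$ we have $\PP(M_+w\in E\mid A)\ge1/2$, and hence $\PP(g\ge u\mid A)\ge1/(2C)$. The same argument for $M_-$ proves (b).

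On a cell from (b), $g$ is log-concave with variance at most $\kappa^4B$, and has mass at least $c$ on each side of $u$. Its conditional density is therefore at least $c/\sqrt B$ at some point on each side, and so at $u$. Taking $\eta=1/2$ proves (c).
\end{proof}

\section{Analysis of the Upper Bound}

In this appendix $\theta,\theta'$ are regular, $g'=g_{\theta'}$ and $\Delta=g-g'$. Let $\dist(\theta,\theta')$ be the minimum of $\|X-X'\|_F+\|r-r'\|$ over permutations of the pairs $(x_i',r_i')$. Define $\dist_\pm$ in the same way, but allow sign changes of the $x_i'$ as well.

\subsection{Stability without Pruning}

\begin{lemma}\label{lem:stable}
$\|\Delta\|_2\ge c\dist_\pm(\theta,\theta')$ and $\|\Delta\|_2\ge c\min\{\dist(\theta,\theta'),B^{-1/2}\}$.
\end{lemma}

\begin{proof}
Let $T=\sum_ir_ix_i^{\otimes4}$, define $T'$ likewise, and put $e=\|T-T'\|_F$. The fourth Hermite coefficient of the ReLU is nonzero, so $e\le C\|\Delta\|_2$. Contracting one mode with $\tilde x_i$ sends $T$ to $r_ix_i^{\otimes3}$, and sends $T'$ into $\mathcal V=\spn\{(x_l')^{\otimes3}\}$. Hence $\sum_i\dist(x_i^{\otimes3},\mathcal V)^2\le Ce^2$. For a unit vector $x$, the change of basis $q=(\bar X')^{-1}x$ gives
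\[
\dist(x^{\otimes3},\mathcal V)^2\ge c\Big(\|q\|^6-\sum_{l\le B}q_l^6\Big)\ge c\|q\|^4\Big(\|q\|^2-\max_{l\le B}q_l^2\Big)\ge c\min_{l,\pm}\|x\pm x_l'\|^2 .
\]
So $\delta_i=\min_{l,\pm}\|x_i\pm x'_l\|$ satisfies $\sum_i\delta_i^2\le Ce^2$.

Since $\|x_i\pm x_l\|\ge\sqrt2/\kappa$ for $i\ne l$, the indices with $\delta_i<1/(2\kappa)$ have distinct nearest partners. There are at most $Ce^2$ other indices, and we match them arbitrarily. After permuting and changing signs, which preserves $T'$, we have $\|X-X'\|_F\le Ce$. Next,
\[
\sum_i(r_i-r_i')x_i^{\otimes4}=T-T'+\sum_ir_i'\big((x_i')^{\otimes4}-x_i^{\otimes4}\big).
\]
The left side has norm at least $\|r-r'\|/\kappa$. The last sum telescopes into four sums. Up to the order of modes, each is $\sum_i r_i'x_i\otimes b_i$ or $\sum_i r_i'x_i'\otimes b_i$ with $\|b_i\|_F=\|x_i-x_i'\|$, and so has norm at most $\kappa^2\|X-X'\|_F$. This proves the first claim.

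Now return to the original signs, and let $F$ be the set of columns whose sign is changed in a matching that attains $\dist_\pm$. The odd part of $\Delta$ is $\frac12w^\top\sum_i(r_ix_i-r_i'x_i')$, so
\[
2\Big\|\sum_{i\in F}r_ix_i\Big\|\le2\|\Delta\|_2+C\sqrt B\dist_\pm(\theta,\theta')\le C\sqrt B\|\Delta\|_2 .
\]
If $F\neq\emptyset$, the left side is at least $2/\kappa^2$. Otherwise $\dist=\dist_\pm$.
\end{proof}

\begin{lemma}\label{lem:moment}
$\|\Delta\|_4\le C\|\Delta\|_2$.
\end{lemma}

\begin{proof}
\emph{Step 1: a derivative bound.} Let $U=[u_1,\dots,u_B]$ and $Q=\sum_i\sgn(z_i)\,w^\top u_i$. We claim that $\|Q-\E Q\|_4\le C\|U\|_F$. Using \eqref{eq:split}, write $\sgn z_i=\psi(\zeta_i)+\beta_i$, where $\psi(\zeta_i)=\E[\sgn z_i\mid w^0]$. Put $\chi(\zeta_i)=\E[\beta_i\xi_i\mid w^0]$ and $H=\kappa^{-1}U^\top\tilde X$. The functions $\psi,\chi$ are $C$-Lipschitz, $\psi$ is odd, and $\|H\|_F\le\|U\|_F$. We have
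\[
Q=\psi(\zeta)^\top U^\top w+\sum_iH_{ii}\chi(\zeta_i)+\sum_i\beta_i\,u_i^\top w^0+\sum_iH_{ii}(\beta_i\xi_i-\chi(\zeta_i))+\sum_{i\ne l}H_{il}\beta_i\xi_l .
\]
Given $w^0$, the pairs $(\beta_i,\xi_i)$ are independent and centered, with $|\beta_i|\le2$. The last three sums therefore have $L^4$ norm at most $C\|U\|_F$, by Khintchine's inequality and, for the last one, decoupling. The second sum is $C\|U\|_F$-Lipschitz in $w^0$.

The gradient of the first term, as a function of the underlying standard Gaussians, has norm at most $C\|U^\top w\|+C\|U\psi(\zeta)\|$. Each coordinate of $U\psi(\zeta)$ is centered, and its Lipschitz constant is at most $C$ times the norm of the corresponding row of $U$. So this gradient has $L^4$ norm at most $C\|U\|_F$. The Poincar\'e inequality proves the claim.

\emph{Step 2: a well-conditioned path.} The mean and the odd (linear) part of $\Delta$ have $L^4$ norm at most $C\|\Delta\|_2$. By Lemma~\ref{lem:stable}, it suffices to bound the centered $L^4$ norm of $\sum_ir_i|w^\top x_i|-\sum_ir_i'|w^\top x_i'|$ by $C\dist_\pm$. Permute and change signs so that $\dist_\pm$ is attained. Replacing $r'$ by $r$ changes this function by a $\kappa\|r-r'\|$-Lipschitz function, so we may assume $r'=r$. Join $X$ to $X'$ in $\R^{2d\times B}$ by
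\[
X_t=\frac12\begin{pmatrix}X+X'+(X-X')\cos t\\ (X-X')\sin t\end{pmatrix},\qquad0\le t\le\pi .
\]
Then $X_t^\top X_t=\frac{1+\cos t}2X^\top X+\frac{1-\cos t}2(X')^\top X'$. Thus $X_t$ has unit columns and singular values in $[1/\kappa,\kappa]$. The path has speed $\|X-X'\|_F/2$. Apply Step 1 in dimension $2d$ with $u_i=r_i\dot x_{t,i}$, and integrate over $t$.
\end{proof}

\subsection{Information in the Surviving Values}

\begin{lemma}\label{lem:small}
If $\Delta\not\equiv0$ and $\Gamma\le|\E g|+K\sqrt B$, then
\[
\PP\big(|\Delta|\ge c\|\Delta\|_2,\ \max\{|g|,|g'|\}\ge\Gamma\big)\ge c .
\]
On this event, $|P_\gamma g-P_{\gamma'}g'|\ge|\Delta|/2$ for all $\gamma,\gamma'\in[0,\Gamma]$.
\end{lemma}

\begin{proof}
For the last claim, the value of larger magnitude survives, and the other is either kept or set to zero. For the first, negate both functions if necessary so that $\E g\ge0$. By Lemma~\ref{lem:moment} and the Paley--Zygmund inequality, there is $p_0=p_0(\kappa)>0$ with $\PP(|\Delta|\ge\|\Delta\|_2/2)\ge p_0$ for all pairs that are regular with constant $3\kappa$.

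Suppose $B\ge B_0$. Take $M=M_+$ from Lemma~\ref{lem:stretch}, with $\eta=p_0$ and $u=\E g+K\sqrt B$. Lemma~\ref{lem:change}, applied to $M^{-1}$, gives $\PP(|\Delta(Mw)|\ge\|\Delta\|_2/2)\ge c$. Hence $\|\Delta\circ M\|_2\ge c\|\Delta\|_2$. The networks $g\circ M$ and $g'\circ M$ are regular with constant $3\kappa$. So with probability at least $p_0/2$, both $|\Delta(Mw)|\ge c\|\Delta\|_2$ and $g(Mw)\ge\Gamma$. Apply Lemma~\ref{lem:change} to $M$.

Suppose $B<B_0$, so that $\Gamma\le C$. Where $\Delta\ne0$, one of $g,g'$ is nonzero. By Lemma~\ref{lem:density}(a), with probability at least $p_0/2$ we have $|\Delta|\ge\|\Delta\|_2/2$ and $\max\{|g|,|g'|\}\ge c$. Let $M$ dilate $\spn(X,X')$ by $\max\{1,\Gamma/c\}$ and fix its orthogonal complement. This span has bounded dimension, so homogeneity and Lemma~\ref{lem:change} finish the proof.
\end{proof}

\subsection{Information in the Mask}

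The next lemma is the source of the $1/m$ rate. The set $\cW$ is needed only for the efficient attack.

\begin{lemma}\label{lem:mask}
There is a constant $c_1>0$ with the following property. Let $\gamma\ge1/K$, $\big|\gamma-|\E g|\big|\le K\sqrt B$ and $\gamma'>0$. Suppose $\|X-X'\|_F\le c_1/\sqrt B$. Let $\cW$ be a set of probability at least $1-c_1$ that meets each cell of $X$ in a convex set. Then
\[
\PP\big(w\in\cW,\ \sgn P_\gamma g\ne\sgn P_{\gamma'}g'\big)\ge\frac{c\,\|X-X'\|_F}{\sqrt B\log(2B)} .
\]
\end{lemma}

\begin{proof}
Put $v_A=\sum_{i\in A}r_ix_i$ and $v'_A=\sum_{i\in A}r_i'x_i'$. Let $\beta_A$ be the angle between the lines they span. Call a cell \emph{good} if
\begin{enumerate}
\item[(i)] for some sign $s$, both $\PP(sg\ge\gamma\mid A)$ and $\PP(sg<\gamma\mid A)$ are at least a constant $p$;
\item[(ii)] $\Cov(w\mid A)\succeq cI/\log(2B)$;
\item[(iii)] $\beta_A\ge c\|X-X'\|_F/\sqrt B$.
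\end{enumerate}

\emph{Step 1: good cells have total probability at least $c$.} Put $q_i=\bar X^{-1}x_i'$. Since $\|v_A'\|\le\kappa^2\sqrt B$ and $v_A\in\spn\{x_i:i\in A\}$,
\begin{equation}\label{eq:angle}
B\sin^2\beta_A\ge c\sum_{l=1}^dZ_l,\qquad Z_l=\one\{l\notin A\}\Big(\sum_{i\ne l}\one\{i\in A\}\,r_i'q_{il}\Big)^2 .
\end{equation}
Let $b_l=\sum_{i\ne l}q_{il}^2$. Then $\sum_lb_l\ge c\sum_i\dist(x_i',\R x_i)^2\ge c\|X-X'\|_F^2$.

Fix $l$. With probability at least $1/2$ over $w^0$, the indices with $|\zeta_i|\le10$ contribute at least half of $b_l$, and also $|\zeta_l|\le10$ if $l\le B$. Given such a $w^0$, the indicators in $Z_l$ are independent, and $l\notin A$ has probability at least $c$. The inner sum has variance at least $cb_l$ and centered fourth moment at most $Cb_l^2$. Whatever its mean, its fourth moment is then at most $C$ times its squared second moment. Paley--Zygmund gives $\PP(Z_l\ge cb_l)\ge c$.

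The variable $\sum_lb_l\one\{Z_l\ge cb_l\}$ is at most $\sum_lb_l$ and has mean at least $c\sum_lb_l$. By \eqref{eq:angle}, (iii) holds with probability at least some $p_1=p_1(\kappa)>0$. Since $\E\|\zeta\|_\infty^2\le C\log(2B)$, Lemma~\ref{lem:density}(b) and Markov's inequality give (ii) with probability $1-p_1/4$. For $B\ge B_0$, Lemma~\ref{lem:stretch}(b), applied to $sg$ with $s\E g\ge0$, gives (i) with probability $1-p_1/4$.

For $B<B_0$, use the single cell $A=\{i\}$, where $i$ maximizes $\|x_i-x_i'\|$. Here $1/K\le\gamma\le C$, and the density of $z$ is bounded below on bounded sets. So this cell has probability at least $c$ and satisfies (i) with $s=\sgn r_i$. Lemma~\ref{lem:density}(b) gives (ii), and (iii) follows from the choice of $i$.

\emph{Step 2: reduction to the plane.} Let $\mathcal D_A$ be the set of $w\in\cW$ whose active set is $A$ for both $X$ and $X'$. It is convex, and on it $g=w^\top v_A$ and $g'=w^\top v_A'$. These sets together miss probability at most $c_1+\sum_i\|x_i-x_i'\|\le2c_1$. The constants in Step 1 do not depend on $c_1$. So for small $c_1$, the good cells with $\PP(\mathcal D_A\mid A)\ge1-p/2$ still have total probability at least $c$. Fix one of them.

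Project the measure $\PP(\,\cdot\cap\mathcal D_A\mid A)$ onto a plane containing $v_A,v_A'$. Its density $\phi$ is log-concave, and has mass at least $p/2$ on each side of the line $\{u:sv_A^\top u=\gamma\}$. Since $\Cov(w\mid A)\preceq I$, some disc of radius $C$ misses mass at most $p/8$. Let $\mathcal L$ be the intersection of this disc with $\{\phi\ge c'\}$. It is convex, and for small $c'$ it has mass at least $p/4$ on each side of the line.

By (ii), a strip of width $b$ has mass at most $Cb\sqrt{\log(2B)}$. Each side of $\mathcal L$ therefore has minimal width at least $c/\sqrt{\log(2B)}$, and contains a disc of radius $\varrho=c/\sqrt{\log(2B)}$. By convexity, $\mathcal L$ contains a disc of radius $\varrho$ whose center $u_0$ lies on the line.

\emph{Step 3: a wedge of disagreement.} Consider the vectors $u$ with $\|u\|<\varrho$ and $sv_A^\top u>0>s(v_A')^\top u$. They form a wedge of area at least $\varrho^2\beta_A/2$. For such $u$, the half-plane $\{sv_A^\top\cdot\ge\gamma\}$ contains $u_0+u$ but not $u_0-u$. The half-plane $\{s(v_A')^\top\cdot\ge\gamma'\}$ cannot do the same. So the two half-planes disagree at one of the points $u_0\pm u$, and their symmetric difference has $\phi$-mass at least $c\varrho^2\beta_A$. On the corresponding part of $\mathcal D_A$, the pruned values have different signs. Use (iii) and sum over the cells.
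\end{proof}

\subsection{Reconstruction Upper Bound}

\begin{theorem}[Full version of the upper bound in Theorem \ref{thm:main}]\label{thm:upper}
Let Assumption~\ref{as} hold and put $\Gamma=\mu+K\sqrt B$. Suppose the attacker knows only that $\gamma\in[\gamma_0,\Gamma]$, where $\gamma$ may depend on the batch and the weights. With probability $1-C/m$ over the weights, $R_L\le C\sigma\sqrt{d\log m/m}$. If $\gamma_0$ is aggressive, then also
\[
R_L\le C\Big(1+\frac{\sigma^2}{\gamma_0^2}\Big)\frac{Bd\log m\,\log(2B)}m .
\]
\end{theorem}

\begin{proof}
Work on the events of Lemmas~\ref{lem:weights}(a) and~\ref{lem:vc}. Among all regular $\theta'$ and all $\gamma'\in[\gamma_0,\Gamma]$, minimize $\sum_j(O_{a_j}-P_{\gamma'}g'(w_j))^2$ to within $\sigma^2$, and output $X'$. Put
\[
Z=\sum_j\big(P_\gamma g(w_j)-P_{\gamma'}g'(w_j)\big)^2 .
\]
Once the activation pattern and the mask are fixed, the fitted vector is linear in $(r_i'x_i')_i$. By the count in Lemma~\ref{lem:vc}, its difference from the true vector lies in one of $m^{O(D)}$ subspaces of dimension at most $D+1$. Comparing the objective with its value at the truth gives $Z\le2\sqrt Z\max_\Pi\|\Pi\epsilon\|+\sigma^2$, where $\Pi$ ranges over the projections onto these subspaces. A union bound yields
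\begin{equation}\label{eq:Z}
\PP_\epsilon\big(Z>C\sigma^2(D\log m+u)\big)\le e^{-u}\qquad(u\ge0).
\end{equation}
On the other hand, Lemmas~\ref{lem:small}, \ref{lem:vc} and~\ref{lem:stable} give
\begin{equation}\label{eq:curv}
Z\ge cm\|\Delta\|_2^2\ge cm\min\{\dist(\theta,\theta')^2,1/B\}.
\end{equation}

If $\sigma=0$, recovery is exact. Otherwise let $\mathcal E=\{Z\le c'm/B\}$ for a small constant $c'$. By \eqref{eq:width} and \eqref{eq:Z},
\[
\PP_\epsilon(\mathcal E^c)\le e^{-cm/(\sigma^2B)}\le m^{-2}\min\{1,C\sigma^2B/m\}.
\]
As $\err\le2$, the event $\mathcal E^c$ contributes less than either claimed bound. On $\mathcal E$, inequality \eqref{eq:curv} gives $\|X-X'\|_F\le C\sqrt{Z/m}\le c_1/\sqrt B$ after a permutation. So $\err^2\le CZ/(mB)$, and \eqref{eq:Z} proves the first bound.

If $\gamma_0$ is aggressive, each $j$ at which the two pruned values differ in sign contributes at least $\gamma_0^2$ to $Z$. On $\mathcal E$, Lemma~\ref{lem:mask} with $\cW=\R^d$ and Lemma~\ref{lem:vc} give
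\[
\frac{Z}{m\gamma_0^2}\ge\frac{c\err(X,X')}{\log(2B)}-\frac{CD\log m}m .
\]
Rearrange, and use $(\E Z^2)^{1/2}\le C\sigma^2D\log m$.
\end{proof}

\section{Analysis of the Efficient Attack}

\begin{theorem}[Full version of Theorem \ref{thm:algshort}]\label{thm:alg}
Let $\gamma$ be known and either zero or aggressive. Let $d\ge2$ and $m\ge(1+\sigma^2)d^C\log^4m$. There is a randomized attack with the following guarantee. For each $X\in\cS$, with probability at least $0.9$ over the weights, the noise and the attack,
\[
\err(X,\hat X)\le C\sigma\sqrt{d\log m/m}.
\]
If $\gamma>0$ and $\sigma\le c\gamma/\sqrt{\log m}$, then also $\err(X,\hat X)\le CBd\log m\log(2B)/m$. The attack uses polynomially many arithmetic operations and singular value decompositions, and one convex quadratic program of polynomial size.
\end{theorem}

The attack reads only the labels and the pairs $(w_j,O_{a_j})$. After negating the observations if necessary, we may assume $\sum_iy_i\le0$. By Lemma~\ref{lem:weights}, at a cost of $CB/\sqrt m$ in probability, we may treat $\theta$ as a fixed regular pair with $|\E g-\mu|\le\sqrt B$. The pairs are then independent samples $(w,h(w)+\text{noise})$, where $h=P_\gamma\circ g$. Each stage below uses fresh samples.

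\subsection{Initialization}

We use the following form of the robust Jennrich algorithm \cite[Theorem 2.3]{bcmv}. Let $T=\sum_iu_i\otimes v_i\otimes q_i$ have dimensions at most $n$. Suppose $[u_i]$ and $[v_i]$ have bounded condition number, all factors have norm of constant order, and the lines $\R q_i$ have pairwise angles at least a constant. Given $T$ up to error $\delta/\mathrm{poly}(n)$, a randomized polynomial-time algorithm finds the rank-one terms up to error $\delta$, with probability $0.99$.

\begin{lemma}\label{lem:pilot}
For any constant $c_2>0$, at the width in Theorem~\ref{thm:alg} one can compute in polynomial time, with probability $0.96$, a pair $\hat\theta$ with $\dist(\theta,\hat\theta)\le c_2B^{-2}$.
\end{lemma}

\begin{proof}
Suppose first that $\gamma$ is aggressive and $B\ge B_0$, a large constant. We will find a reweighting under which pruning almost never occurs.

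\emph{Step 1: learning a stretch.} Let $\mathcal N$ be the set of symmetric matrices of rank at most $B$ and operator norm at most $1$. For $N\in\mathcal N$ put
\[
M_t=I+\frac{tN}{\sqrt B},\qquad\lambda_N=\frac{1}{\sqrt{2\pi}B}\sum_ir_ix_i^\top Nx_i .
\]
For $0\le t\le\sqrt B/2$ we have
\begin{equation}\label{eq:drift}
\E g(M_tw)=\frac1{\sqrt{2\pi}}\sum_ir_i\|M_tx_i\|=\E g+t\lambda_N\sqrt B+O(t^2).
\end{equation}
The matrix $X\diag(r)X^\top$ has $B$ singular values of size at least $\kappa^{-3}$. So its matrix sign $N_*$ has $\lambda_{N_*}\ge c$.

Let $H=\E[h(w)(ww^\top-I)]$. By Chebyshev's inequality, a sample mean $\hat H$ satisfies $\|\hat H-H\|_F\le1/(2\sqrt B)$ with probability $0.99$. Maximize $\langle\hat H,N\rangle$ over $\mathcal N$ by an eigendecomposition. The maximizer $\hat N$ satisfies $\langle H,\hat N\rangle\ge\langle H,N_*\rangle-1$. We claim that $\lambda_{\hat N}\ge c$.

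Put $S=\gamma+\sqrt B$, so that $\|h\|_2\le CS$. Let $L_t$ be the density of $M_tw$ relative to $w$, and let $t$ be a small constant. With $F=M_t^2-I$, the Hermite components of $L_t$ of degree at most two are $1+\frac12\langle F,ww^\top-I\rangle$. Their squared norm is $1+\frac12\|F\|_F^2$, while $\|L_t\|_2^2=\det(I-F^2)^{-1/2}=1+\frac12\|F\|_F^2+O(t^4)$. Thus
\begin{equation}\label{eq:one}
\E h(M_tw)-\E h=t\langle H,N\rangle/\sqrt B+O(St^2).
\end{equation}

We compute the same quantity in a second way. Replacing $w$ by $M_tw$ changes $O(\sqrt B)$ activations in expectation. So the gradient of $g(M_tw)-g(w)$ has mean square $O(\sqrt B)$. By \eqref{eq:drift} and the Poincar\'e inequality, $g(M_tw)=g(w)+t\lambda_N\sqrt B+R$ with $\|R\|_2\le CB^{1/4}$. Note that
\begin{equation}\label{eq:jump}
|P_\gamma(u+R)-P_\gamma(u)|\le|R|+\gamma\one\{\,||u|-\gamma|\le|R|\,\}.
\end{equation}
Split according to whether $|R|\le B^{1/3}$, and use Lemma~\ref{lem:density}(a). With $\Lambda(b)=\E P_\gamma(g+b\sqrt B)-\E h$, we get
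\begin{equation}\label{eq:two}
\E h(M_tw)-\E h=\Lambda(t\lambda_N)+O(SB^{-1/6}).
\end{equation}
The function $\Lambda$ is nondecreasing and vanishes at $0$. For $0\le b\le1$, Lemma~\ref{lem:stretch}(b,c) gives
\[
\Lambda(b)\ge b\sqrt B\,\PP(g\ge\gamma)+\gamma\,\PP(\gamma-b\sqrt B\le g<\gamma)\ge cSb,
\]
and \eqref{eq:jump} with Lemma~\ref{lem:density}(a) gives $\Lambda(b)\le CS(b+e^{-cB})$. Apply \eqref{eq:one} and \eqref{eq:two} to $\hat N$ and $N_*$:
\[
\Lambda(t\lambda_{\hat N})\ge\Lambda(t\lambda_{N_*})-CS(t^2+B^{-1/6})\ge cSt,
\]
if we choose $t$ small and then $B_0$ large. The upper bound on $\Lambda$ now proves the claim.

\emph{Step 2: reweighted moments.} Take $N=\hat N$, $t=C_1\sqrt{\log B}$ and $M=M_t$. By \eqref{eq:drift} and concentration, $\PP(g(Mw)<\gamma)\le e^{-ct^2}$. Since $\gamma\le CB$, we obtain $\|h\circ M-g\circ M\|_2\le B^{-C_2}$ for any prescribed $C_2$, by choosing $C_1$ and then $B_0$ large.

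Let $\mathrm{He}_k$ be the $k$-th Hermite tensor. We have
\[
\E[h(Mw)\mathrm{He}_k(w)]=\E[h(w)L_t(w)\mathrm{He}_k(M^{-1}w)],\qquad \E L_t^8\le e^{Ct^2}=B^{O(1)} .
\]
For $k\in\{1,4\}$, each entry of the corresponding sample mean has variance $(1+\sigma^2)B^{O(1)}/m$. So with probability $0.99$ we learn the first and fourth Hermite tensors of $g\circ M$ to accuracy $CB^{-C_2}$.

Now $g\circ M$ is a regular network, with parameters $(\check X,\check r)$, say. These tensors are known multiples of $\sum_i\check r_i\check x_i$ and $\sum_i\check r_i\check x_i^{\otimes4}$. The $d\times d^3$ flattening of the latter has $B$-th singular value at least $c$, so its top singular space estimates $\spn(\check X)$ stably. Project onto this space, and apply Jennrich's algorithm with the last two modes merged. This gives $\check r_i$ and $\pm\check x_i$ to accuracy $B^{-C_2+O(1)}$. Expanding the first tensor in the recovered basis gives the signs. Undoing $M$ yields $\hat\theta$.

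If $\gamma=0$, Step 2 with $M=I$ applies for every $B$, since there is no bias.

\emph{Step 3: aggressive $\gamma$ and $B<B_0$.} The Hermite tensors $T_k$ of $h$, for $k\ge1$, vanish when contracted with a vector orthogonal to $\spn(X)$. They cannot all vanish when contracted with a unit vector $u\in\spn(X)$. Otherwise $h$ would be invariant along $u$, and so would $g(w)=\lim_{s\to\infty}h(sw)/s$. But the second Hermite tensor of $g$ is a nonzero multiple of $X\diag(r)X^\top$.

Up to rotation, $(\theta,\gamma,u)$ ranges over a compact set, on which $h$ is continuous in $L^2$. Hence there are constants $k_0,c$ with $\sum_{k=1}^{k_0}\|T_k(u,\cdot)\|_F^2\ge c$ for all such $u$. Estimating $T_1,\dots,T_{k_0}$ therefore gives $\spn(X)$ to any constant accuracy from $(1+\sigma^2)d^{O(1)}$ samples.

Fix a small constant $\delta$. By uniform continuity, a net of constant size among the regular pairs in the estimated span contains some $\theta'$ with $\|P_\gamma g'-h\|_2\le\delta$. The net point with the least empirical squared loss has $\|P_\gamma g'-h\|_2\le2\delta$ with probability $0.99$. Lemmas~\ref{lem:small} and~\ref{lem:stable} give $\dist(\theta,\theta')\le C\delta$.
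\end{proof}

\subsection{Refinement}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Put $V=[r_1x_1,\dots,r_Bx_B]$. Lemma~\ref{lem:pilot} gives the signs of the $r_i$ and an estimate $\hat V$ with $\|\hat V-V\|_F\le\eta_0=cB^{-2}$. Given these signs, each matrix near $V$ determines a pair $\hat\theta$, which is regular with constant $2\kappa$.

\emph{One round.} Suppose $\|\hat V-V\|_F\le\eta\le\eta_0$. For a small constant $c_3$, define
\[
\ell_U(w)=\sum_i\one\{w^\top\hat x_i>0\}\,w^\top u_i,\qquad\hat\cW=\{w:\min_i|w^\top\hat x_i|>c_3/B\}.
\]
Then $\PP(\hat\cW)\ge1-c_3$. From $n\ge cm/\log m$ fresh samples, keep those with $w\in\hat\cW$ and $|g_{\hat\theta}(w)|\ge\gamma+1$. Fit $\ell_U$ to the kept observations by linear least squares.

Apply Lemmas~\ref{lem:small} and~\ref{lem:stable} to $\hat V$ and $\hat V+sU$, and let $s\to0$. The reverse Fatou lemma gives $\PP(|\ell_U|\ge c\|U\|_F,\ |g_{\hat\theta}|\ge\gamma+1)\ge c$. For small $c_3$, this remains true after intersecting with $\hat\cW$. As $U$ varies, these sets have VC dimension $O(D)$. So with probability $1-1/m$,
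\begin{equation}\label{eq:gram}
\sum_{j\text{ kept}}\ell_U(w_j)^2\ge cn\|U\|_F^2\qquad\text{for all }U .
\end{equation}

On a kept sample, $h(w)=\ell_V(w)$ unless $\max_i|w^\top(\hat v_i-v_i)|>c/B$. This exception has probability at most $2Be^{-c/(B\eta)^2}$. Since $\|h-\ell_V\|_4\le CB$ and $\eta\le cB^{-2}$, Cauchy--Schwarz gives $\E[(h-\ell_V)^2;\text{ kept}]\le\eta^4$. With probability $1-\eta$, the total squared misfit is at most $n\eta^3$. By \eqref{eq:gram}, with probability $1-\eta-2/m$ the fit satisfies
\[
\|U-V\|_F\le C\eta^{3/2}+C\sigma\sqrt{D\log m/n}.
\]
By the width assumption, this is at most $\eta/2$ as long as $\eta\ge\eta_0/\log m$. We reach $\eta\le\eta_0/\log m$ in $O(\log\log m)$ rounds, with total failure probability below $0.01$.

\emph{The last round.} Use $n\ge cm$ samples. With probability $1-1/m$ none of them is exceptional, so the linear model is exact and
\begin{equation}\label{eq:last}
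\|U-V\|_F\le C\sigma\sqrt{D\log m/m}.
\end{equation}
This proves the first bound.

Now let $\gamma>0$ and $\sigma\le c\gamma/\sqrt{\log m}$. With probability $1-1/m$, all output-layer noise values are below $\gamma/2$ in magnitude, so the observations reveal $\sgn h(w_j)$. In the last round, add a constraint for each $w_j\in\hat\cW$: according to this sign, $\ell_U(w_j)$ must lie in $(-\infty,-\gamma]$, $[-\gamma,\gamma]$ or $[\gamma,\infty)$. The result is a convex quadratic program for which $V$ is feasible. Comparing objective values shows that its solution still satisfies \eqref{eq:last}.

Let $\theta'$ be the pair determined by $U$. We have $\max_j\|w_j\|\le C\sqrt{d\log m}$ with probability $1-1/m$. So \eqref{eq:last} and the width assumption imply $g'(w_j)=\ell_U(w_j)$ whenever $w_j\in\hat\cW$. Hence no sample of this round lies in
\[
\hat\cW\cap\{\sgn P_\gamma g\ne\sgn P_\gamma g'\}\cap\{|g'|\ne\gamma\}.
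\]
By Lemma~\ref{lem:vc}, this set has probability at most $CD\log m/m$. The set $\{|g'|=\gamma\}$ is null. Let $\cW$ be the part of $\hat\cW$ on which the current estimate and $X$ have the same active set. It meets each cell of $X$ in a convex set, and has probability at least $1-2c_3\ge1-c_1$. Lemma~\ref{lem:mask} gives the second bound.
\end{proof}

\section{Analysis of the Lower Bound}

\begin{theorem}[Full version of the lower bound in Theorem \ref{thm:main}]\label{thm:lower}
Let Assumption~\ref{as} hold, and let $\gamma$ be fixed and known. Suppose that $\gamma=0$ or $\max\{\gamma,\sigma\}\ge C/\sqrt m$. With probability at least $1-CB/\sqrt m-C/\log m$ over the weights, $R_L\ge c\rho_\gamma/\log^2m$.
\end{theorem}

The failure probability tends to zero because $m\ge B^2\log m$.

\begin{proof}
Assume $\sigma>0$. For a small constant $c_4$ and a large constant $C_3$, put
\[
\tau=c_4\sqrt B\rho_\gamma/\log m,\qquad\varepsilon=\tau/(C_3\sqrt B\log m).
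\]
Let $\omega=(\omega_{il})_{i\le B,\ l\in[d]\setminus\{i\}}$ be a vector of $D'=B(d-1)$ signs, and define
\[
x_i(\omega)=\sqrt{1-\varepsilon^2}\,e_i+\frac{\varepsilon}{\sqrt{d-1}}\sum_{l\ne i}\omega_{il}e_l .
\]
Condition \eqref{eq:width} gives $\rho_\gamma\le1/B$, so $X(\omega)\in\cS$. The best matching between two such batches is the identity. Thus $\err(X(\omega),X(\omega'))^2$ is $4\varepsilon^2$ times the fraction of differing signs.

\emph{Step 1: a typical set.} Draw $\omega,\omega^0$ uniformly and independently, and fix weights as in Lemma~\ref{lem:weights}(a). Since $r_i$ depends only on $x_i$, the difference $G_{a_j}(\omega)-G_{a_j}(\omega^0)$ is a sum of $B$ independent symmetric variables. We have $|r_i(\omega)-r_i(\omega^0)|\le C\varepsilon$. The variables $w_j^\top x_i(\omega)$ and $w_j^\top(x_i(\omega)-x_i(\omega^0))/\varepsilon$ have sub-Gaussian norm at most $C\sqrt{\log m}$. So the sum has sub-Gaussian norm at most $C\varepsilon\sqrt{B\log m}$. With probability $1-1/m$,
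\begin{equation}\label{eq:typ}
\max_j|G_{a_j}(\omega)-G_{a_j}(\omega^0)|\le\tau .
\end{equation}

Let $F$ count the pairs $(i,j)$ whose activation differs between $\omega$ and $\omega^0$. Averaging over $W$ gives $\E F\le mB\varepsilon$. Call $\omega$ \emph{typical} if \eqref{eq:typ} holds and $F\le m^{3/2}B^{1/2}\varepsilon$. By Markov's inequality, with probability $1-C\sqrt{B/m}$ over the weights and $\omega^0$, at least $99\%$ of all $\omega$ are typical.

\emph{Step 2: few entries are near the threshold.} If $\gamma\le\tau$, put $J=\emptyset$. Otherwise put
\[
J=\{j:\ \big||G_{a_j}(\omega^0)|-\gamma\big|\le\tau\}.
\]
If $r$ is regular and independent of $W$, Lemma~\ref{lem:density}(a) gives $\E|J|\le Cm\tau/\sqrt B$. By Lemma~\ref{lem:weights}(b) and Markov's inequality, outside the stated failure probability,
\begin{equation}\label{eq:J}
|J|\le c_4m\rho_\gamma .
\end{equation}
Fix the weights and an $\omega^0$ with all these properties. From now on, $\omega$ is uniform on the typical set.

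\emph{Step 3: the first layer.} We bound the squared distance between the pruned first-layer gradients at $\omega$ and $\omega^0$. If $\gamma\ge m^{-1/2}$, it is zero. If $\sigma\ge C/\sqrt m$, it is at most $CB\|a\|^2\le c_4\sigma^2D$. If $\gamma=0$, it is at most
\[
C\max_ja_j^2\,(mB^2\varepsilon^2+F)\le CmB\varepsilon^2\log m\le Cm\tau^2,
\]
where we used $F\le F^2$, as $F$ is an integer. Since $m\tau^2\le c_4^2\sigma^2D$, the bound is $Cc_4\sigma^2D$ in all cases.

\emph{Step 4: mutual information.} Recall that $I(\omega;\nu(\omega)+\epsilon)\le\E\|\nu(\omega)-\nu\|^2/(2\sigma^2)$ for any fixed vector $\nu$. If $\gamma\le\tau$, each pruned output entry is within $3\tau$ of its value at $\omega^0$. So $I(\omega;O)\le Cc_4D$.

Otherwise, let $b\in\{0,1\}^J$ record which entries in $J$ survive. By \eqref{eq:typ}, the output-layer mask outside $J$ is the same as for $\omega^0$. Let $\nu_b$ be obtained from $P_\gamma G(\omega^0)$ by using the mask $b$ on $J$. Then
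\[
\|P_\gamma G(\omega)-\nu_b\|^2\le Cc_4\sigma^2D,\qquad\|\nu_b-P_\gamma G(\omega^0)\|^2\le4\gamma^2|J| .
\]
Conditioning on $b$, whose entropy is at most $|J|$, gives $I(\omega;O)\le|J|+Cc_4D$. Using the center $P_\gamma G(\omega^0)$ gives $I(\omega;O)\le C\gamma^2|J|/\sigma^2+Cc_4D$. By \eqref{eq:J},
\[
I(\omega;O)\le Cc_4D+Cc_4D\Big(1+\frac{\sigma^2}{\gamma^2}\Big)\min\Big\{1,\frac{\gamma^2}{\sigma^2}\Big\}\le Cc_4D .
\]
In both cases $I(\omega;O)\le D'/10$ for small $c_4$.

\emph{Step 5: conclusion.} Round any estimator to a nearest $X(\hat\omega)$; this at most doubles its error. Let $\bar p$ be the expected fraction of wrong signs, and let $\mathsf h$ be the binary entropy in nats. By subadditivity of entropy and concavity of $\mathsf h$,
\[
D'\,\mathsf h(\bar p)\ge \mathrm{Ent}(\omega\mid O)\ge D'\log2+\log0.99-D'/10\ge D'/2 .
\]
So $\bar p\ge c$, and $R_L\ge c\varepsilon$.
\end{proof}

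\section{Proofs for the Other Defenses}

Put $\gamma_0=\max\{\sqrt B/K,\ \mu-K\sqrt B\}$. For a large constant $K$, Lemma~\ref{lem:density}(a) and Chebyshev's inequality give $\PP(|g|\ge\gamma_0)\ge0.4$ for every regular pair with $||\E g|-\mu|\le\sqrt B$. By Lemmas~\ref{lem:weights}(a) and~\ref{lem:vc}, with probability $1-C/m$,
\begin{equation}\label{eq:third}
\#\{j:|G_{a_j}|\ge\gamma_0\}\ge m/3\qquad\text{for all }X\in\cS .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:dp}]
We first show that $\|G\|\asymp\sqrt m(\mu+\sqrt B)$ uniformly on $\cS$. The lower bound follows from \eqref{eq:third}. For fixed $\theta$, the function $W\mapsto(\sum_jg(w_j)^2)^{1/2}$ is $\kappa^2\sqrt B$-Lipschitz. So it exceeds $\sqrt m\|g\|_2+\sqrt{mB}$ with probability at most $e^{-cm}$. A union bound over a $1/m$-net of the regular pairs, of size $m^{O(D)}$, gives the upper bound for the output layer. The first layer adds at most $C\sqrt{B/m}$.

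The clipping factor $\lambda(G)=1/\max\{1,\|G\|/C_{\rm clip}\}$ is therefore within constant factors of $\sigma/\bar\sigma$. After multiplication by $\bar\sigma/\sigma$, the output entries are values of $g_\theta$ with noise level $\bar\sigma$, where $\theta$ is regular for a larger constant $\kappa$. At $\gamma=0$, the proof of Theorem~\ref{thm:upper} (with $\Gamma=0$) uses only regularity. This gives the upper bound.

For the lower bound, $\|\lambda(G)G-\lambda(G')G'\|\le2\lambda(G)\|G-G'\|$. Run the proof of Theorem~\ref{thm:lower} with $\gamma=0$ and with $\bar\sigma$ in the definition of $\tau$. On the typical set, $\|G(\omega)-G(\omega^0)\|^2\le Cm\tau^2$. So the mutual information is at most $Cm\tau^2/\bar\sigma^2\le D'/10$, and Step 5 applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:topk}]
Choose $K$ so large that also $\PP(|g|>\mu+K\sqrt B)\le\alpha/2$. By Lemma~\ref{lem:vc}, fewer than $k$ output entries exceed $\mu+K\sqrt B$ in magnitude. All first-layer entries are below $m^{-1/2}$. Together with \eqref{eq:third}, this places the threshold in $[\gamma_0,\mu+K\sqrt B]$ for every $X\in\cS$. The value $\gamma_0$ is aggressive and at least $\sqrt B/K$, so Theorem~\ref{thm:upper} gives the claim.
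\end{proof}

\end{document}
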